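# Personnel rostering problems solvable within a polylogarithmic additive error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personnel rostering becomes NP-hard when succession or series constraints are combined with a workload limit. This does not say how much staff an efficient algorithm has to sacrifice. The present paper considers rules that are checked by an automaton with boundedly many states and are common to all employees, apart from a bounded number of personal days each. For every feasible instance, a polynomial time algorithm satisfies these rules and individual workload maxima at no more than the optimal preference cost. It misses each coverage requirement by an amount that is polylogarithmic in the numbers of days and shifts, and independent of the number of employees. For identical employees under a fixed strongly connected and aperiodic rule, a workforce of size OPT + O(log² OPT) is obtained, provided that the maximum exceeds the least possible workload by a fixed amount per day. In contrast, for day-dependent rules with three states, an exact number of days worked or a second maximum makes it NP-hard to come within $\mathrm{OPT}^{1/2-\delta}$ employees of the optimum, for any $\delta>0$.

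*Keywords:* Personnel rostering; Approximation algorithms; Computational complexity; Networks

## 1. Introduction

The theory of personnel rostering has mainly sorted problems into polynomially solvable and NP-hard ones. Most realistic problems fall into the second class. For an organisation, however, it matters whether hardness costs a few employees or a number that grows quickly with the workforce.

Smet, Brucker, De Causmaecker, and Vanden Berghe (2016) solve several rostering problems as minimum cost flow problems and ask what makes rostering hard. Their networks accommodate the number of days worked, but not shift successions or general restrictions on consecutive assignments, and they propose such generalised constraints for future research. Den Hartog, Hoogeveen, and van der Zanden (2023) prove hardness for day-off requests combined with forbidden shift sequences. Nießen and Paschmanns (2024) classify the single shift problem of Brunner, Bard, and Köhler (2013). It is NP-complete, and becomes polynomially solvable when either the minimum series lengths or the counters are removed.

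When general rules and a counter are both present, the only additive guarantees known to the author are generic. For $e$ employees, $s$ shifts and $t$ days, randomised rounding (Raghavan & Thompson, 1987) of a basic solution of the linear relaxation misses the demand by $O(\sqrt{\min\{e,st\}\log(st)})$. Workload limits have been studied more closely in bin packing. Karmarkar and Karp (1982) use $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ bins. Doron-Arad, Kulik, and Shachnai (2022) use $\mathrm{OPT}+o(\mathrm{OPT})$ bins under a partition matroid constraint, which can express one shift per day. Neither model contains rules that link consecutive days.

The present paper replaces the square root by a polylogarithm for all shared rules of bounded memory, combined with a workload maximum. It also shows that the square root returns when a second bound must be met without tolerance. Table 1 summarises the results.

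**Table 1.** Results for rules with a bounded number of states. Here $\kappa$ is the size of a given roster that meets unit demand.

| | Employees and rules | Counters | Additive error |
|---|---|---|---|
| Theorem 1 | Boundedly many personal days each | Individual maxima; a fixed number of further ranges, up to a fixed factor $1+\varepsilon$ | Polylogarithmic, in each coverage requirement |
| Theorem 2 | Identical | One maximum | $O(\kappa\log t\log(st))$ employees |
| Theorem 3 | Identical; fixed strongly connected, aperiodic rule | One maximum, $\Omega(t)$ above the least workload | $O(\log^2\mathrm{OPT})$ employees |
| Theorem 4, Corollary 2 | Identical; day-dependent rules; $\kappa=2$ | One exact value, or two maxima | $\mathrm{OPT}^{1/2-\delta}$ employees is NP-hard |

The algorithm uses two tools from bin packing, namely rounding along sorted lists and shifting. Applied to whole schedules, they would lose a factor $t$. The new step is to apply them to parts of schedules on a binary hierarchy of periods, and to let employees exchange these parts at every level. A part then interacts with its two halves only.

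Section 2 defines the model. Section 3 treats a given workforce and Section 4 the minimum number of employees. Section 5 contains the hardness result, and Section 6 lists open questions.

## 2. Rostering problems with finite-state rules

Let $E=\{1,\dots,e\}$ be the employees, $T=\{1,\dots,t\}$ the days, with $t\ge2$, and $S=\{1,\dots,s\}$ the shifts.

A *rule network* $G$ is a directed graph with node layers $V_0,\dots,V_t$. The arcs of day $j$ lead from $V_{j-1}$ to $V_j$. Each arc is labelled with a shift or a day-off, and parallel arcs have different labels. The *width* $q$ is the largest size of a layer. A *path* always runs from $V_0$ to $V_t$, and $P(j)$ is the label of path $P$ on day $j$.

This is the usual automaton model of work rules (Pesant, 2004; Côté, Gendron, Quimper, & Rousseau, 2011). A node stores what must be remembered, such as the previous shift, the length of the current series, or whether the last weekend was worked. Any fixed collection of *succession* and *series* constraints, including overlapping windows of bounded length, has a width independent of $t$ and $e$. The arcs may differ from day to day.

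A *counter* gives each arc an integer weight between $0$ and $W$, where $W\ge1$ is encoded in unary. Its value on a path is the sum of these weights. One counter $w$ is called the *workload*. It may count days, hours or night shifts, for example. There are $m$ *further counters* $w^1,\dots,w^m$, where $m\ge0$ is a constant.

Employee $i$ has a set $T_i$ of at most $r$ *personal days*. The network $G_i$ is obtained from $G$ by replacing the arcs of these days with arbitrary labelled and weighted arcs between the same layers. These arcs may carry preference costs, and $c_i(P)$ denotes their sum along $P$. Personal days model requests, fixed assignments and individual domain constraints. A holiday of any length needs only two of them, to enter and leave a state that allows nothing but days-off. Different contracts are modelled by placing their networks side by side and making day 1 personal.

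A *schedule* for employee $i$ is a path $P$ in $G_i$ with
$$w(P)\le a_i\qquad\text{and}\qquad a^l_{ih}\le w^h(P)\le a^u_{ih}\quad(h=1,\dots,m).$$
All these bounds may differ between employees. The set of schedules is denoted by $\Omega_i$.

Paths and parts of paths will often be given non-negative masses. The *coverage* of $(j,k)$ is then the total mass of those that have shift $k$ on day $j$.

## 3. Counter constraints for a given workforce

As in Smet et al. (2016), the title of each subsection lists the characteristics of the problem.

### 3.1. Multiple shifts, varying demand (range), finite-state rules, workload (maximum), further counters (range), optimise preferences

Let $x_{iP}$ indicate whether employee $i$ works schedule $P$.

$$\mathcal Q_1:\quad\min\sum_{i\in E}\sum_{P\in\Omega_i}c_i(P)x_{iP}\tag{1}$$
$$\text{s.t.}\quad\sum_{P\in\Omega_i}x_{iP}=1\qquad\forall\, i\in E\tag{2}$$
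$$d^l_{jk}\le\sum_{i\in E}\ \sum_{P\in\Omega_i:\,P(j)=k}x_{iP}\le d^u_{jk}\qquad\forall\, j\in T,\ k\in S\tag{3}$$
$$x_{iP}\in\{0,1\}\qquad\forall\, i\in E,\ P\in\Omega_i\tag{4}$$

Objective (1) is the preference cost. Constraints (2) select one schedule per employee, and constraints (3) express the demand. The *relaxation* replaces (4) by $x\ge0$. It is the linear program solved in column generation.

**Lemma 1.** *The relaxation can be solved in polynomial time. If it is feasible, an optimal solution can be found in which at most $st$ employees have fractional variables. Together, these employees have at most $2st$ positive variables.*

**Proof.** Expand each node of $G_i$ by the current values of the $m+1$ counters, and delete the final nodes that violate a bound. The expanded network has polynomial size, and its paths are the schedules. The relaxation is therefore a linear program in arc flows, and flow decomposition gives a solution with polynomial support.

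Within this support, take a cheapest basic solution that satisfies (2) and has the same coverage. It has at most $e+st$ positive variables. Every employee has at least one, and every fractional employee has at least two. Both bounds follow. □

#### 3.1.1. Rounding along sorted lists

The next lemma is a form of the iterative rounding of Beck and Fiala (1981) and Karmarkar and Karp (1982). Eisenbrand, Pálvölgyi, and Rothvoß (2013) explain the role of such prefix bounds in bin packing.

**Lemma 2.** *Let at most $N$ positive rational variables with linear costs be partitioned into groups, each with sum one. Let ordered lists of variables be given, with each variable in at most $b\ge1$ lists. In polynomial time, one variable per group can be set to one and the others to zero, such that the cost does not increase and the sum over any prefix of any list changes by at most*
$$K(b)=4b\,(1+\lfloor\log_{4/3}N\rfloor).$$

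**Proof.** Proceed in rounds, never changing a variable that is integral. Suppose that $n$ variables are fractional. They meet at most $n/2$ groups. Restrict each list to these variables, and cut it into consecutive blocks of exactly $4b$ variables and a shorter remainder. There are at most $n/4$ blocks in total.

Move to a cheapest vertex of the polytope in $[0,1]^n$ on which all group sums and block sums keep their current values. The cost does not increase. There are at most $3n/4$ equations, so at most $3n/4$ variables remain fractional.

The fractional variables of a prefix consist of whole blocks and fewer than $4b$ other variables. Its sum thus changes by at most $4b$ in one round. After $1+\lfloor\log_{4/3}N\rfloor$ rounds, no fractional variable is left. □

#### 3.1.2. Exchanging segments

Split $T$ into two intervals whose lengths differ by at most one, and repeat this until single days remain. The resulting intervals, including $T$, are called *periods*. They form a binary tree of height $L=\lceil\log_2t\rceil$. A *segment* on a period is a walk in $G$ over exactly the days of that period.

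Let $0<\varepsilon\le1$ and $\eta=\varepsilon/(2L+2)$, so that
$$(1+\eta)^{L+1}\le\exp(\varepsilon/2)\le1+\varepsilon.\tag{5}$$
Divide the possible counter values into the class $\{0\}$ and the classes $[(1+\eta)^g,(1+\eta)^{g+1})$ for $g=0,1,\dots$ The number of classes needed is
$$B=O(\varepsilon^{-1}\log t\,\log(tW)).$$

The *type* of a segment consists of its first node, its last node and the classes of its $m$ further counters. Each period has at most $C=q^2B^m$ types. A segment $\tau$ *fits* a segment $\sigma$ on the same period if they have the same type and $w(\tau)\le w(\sigma)$. Replacing $\sigma$ by $\tau$ in a path gives another path and does not increase the workload.

The following lemma adapts the shifting argument of Fernandez de la Vega and Lueker (1981).

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_n$ be segments on a period, let $\nu$ assign masses to segments on that period, and let $K$ be an integer. Suppose that, for each type and each $\theta$, the number of $\sigma_p$ of that type with workload at most $\theta$ differs by at most $K$ from the $\nu$-mass of such segments. Then probability distributions $\mu_1,\dots,\mu_n$ can be found in polynomial time such that*

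1. *each segment in the support of $\mu_p$ fits $\sigma_p$, and either lies in the support of $\nu$ or equals $\sigma_p$;*
2. *the coverages of $\sum_p\mu_p$ and $\nu$ differ by at most $2KC$ for every day and shift.*

**Proof.** Treat each type separately. Let its segments be $\sigma_1,\dots,\sigma_{n'}$, in order of non-decreasing workload. Lay out the segments of this type in the support of $\nu$ along the positive real line, also in order of non-decreasing workload. Each occupies a length equal to its mass.

For $p\le K$, let $\mu_p$ be concentrated on $\sigma_p$. For $p>K$, let $\mu_p$ be the part of $\nu$ that occupies $(p-K-1,\,p-K]$. The $\nu$-mass with workload at most $w(\sigma_p)$ is at least $p-K$. This part therefore exists, and all its segments fit $\sigma_p$.

The mass added is at most $K$. The mass of $\nu$ left unused is at most $n'+K-\max\{0,n'-K\}\le2K$. Summing over the types proves the second claim. □

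#### 3.1.3. Constructing the roster

**Theorem 1.** *Let $m$ be fixed and $0<\varepsilon\le1$. There is an algorithm, polynomial in the input size and $1/\varepsilon$, with the following property. Whenever the relaxation of $\mathcal Q_1$ is feasible, it returns a path $P_i$ in $G_i$ for each employee $i$ such that*

1. *$w(P_i)\le a_i$;*
2. *$a^l_{ih}/(1+\varepsilon)\le w^h(P_i)\le(1+\varepsilon)\,a^u_{ih}$ for $h=1,\dots,m$;*
3. *the total preference cost is at most the optimum of the relaxation;*
4. *the coverage of each $(j,k)$ lies in $[d^l_{jk}-\Delta,\ d^u_{jk}+\Delta]$, where*
$$\Delta=O\big(q^2B^m\,(1+r\log t)\,\log t\,\log(st)\big).$$

**Proof.** Take the solution $x$ of Lemma 1. Employees with an integral solution keep their schedule, so only the at most $st$ fractional employees need attention.

The algorithm maintains a path $P_i$ for each of them, together with a set of *slots*. A slot consists of an employee $i$, a period $I$ disjoint from $T_i$, and a probability distribution on segments that fit the current segment $P_i|_I$. After Step 1, every day of every employee is either *final* or belongs to exactly one slot. The *current coverage* is that of the final arcs plus that of the distributions in all slots.

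Every segment used will be a restriction of one of the at most $2st$ paths of Lemma 1. Each period will have at most one slot per employee. Lemma 2 can therefore always be used with $N=2(st)^2$. Put
$$K_1=K\big(r(L+1)+1\big),\qquad K_2=K(2).$$

*Step 1: personal days.* Let $\mathcal I_i$ be the set of maximal periods disjoint from $T_i$. These periods partition $T\setminus T_i$. If $T_i$ is empty, then $\mathcal I_i=\{T\}$. Otherwise, each member of $\mathcal I_i$ is the sibling of a period containing a personal day. In both cases $|\mathcal I_i|\le rL+1$.

Apply Lemma 2 to the positive variables $x_{iP}$, with one group per employee, costs $c_i(P)$, and the following lists.

- For each period $I$ and each type, list the variables with $I\in\mathcal I_i$ for which $P|_I$ has that type, sorted by $w(P|_I)$.
- For each $(j,k)$, list the variables with $j\in T_i$ and $P(j)=k$, in any order.

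Each variable occurs in at most $r(L+1)+1$ lists. Let $P_i$ be the selected schedule, and declare its arcs on personal days final. No other arcs have costs, so claim 3 holds from now on. By the second family of lists, the coverage contributed by personal days changes by at most $K_1$.

For each period $I$, apply Lemma 3 to the segments $P_i|_I$ with $I\in\mathcal I_i$. Here $\nu$ is obtained by placing mass $x_{iP}$ on $P|_I$, for all these employees and all $P$. The first family of lists gives the hypothesis of the lemma with $K=K_1$. The resulting distributions define the slots on $I$.

A day lies in at most $L+1$ periods. The current coverage thus differs from that of $x$ by at most $K_1+2(L+1)CK_1$.

*Step 2: halving.* Process the periods with more than one day from the root downwards. For such a period $I$, consider all its slots, whether they were created in Step 1 or at the parent of $I$.

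Apply Lemma 2 with one group per slot, the probabilities of its segments as variables, and zero costs. For each child $I'$ of $I$ and each type, list the variables whose segment has that type on $I'$, sorted by the workload on $I'$. Each variable occurs in two lists. For each slot, replace $P_i|_I$ by the selected segment.

Next, for each child $I'$, apply Lemma 3 to the restrictions of the selected segments to $I'$. Here $\nu$ is the sum of the distributions of the slots on $I$, restricted to $I'$. The lists give the hypothesis with $K=K_2$. Replace each slot on $I$ by the two resulting slots on its children.

The two measures $\nu$ together have exactly the coverage of the old slots. The current coverage therefore changes by at most $2CK_2$ on the days of $I$, and does not change elsewhere. Each day is affected at most $L$ times.

*Step 3: single days.* For each day, apply Lemma 2 to its slots, with one list for each shift. Insert the selected arcs in the paths and declare them final. The coverage changes by at most $K_2$.

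All arcs are now final. Since $x$ satisfies (3), claim 4 holds with
$$\Delta=K_1\big(1+2(L+1)C\big)+K_2\,(1+2LC).$$

For claims 1 and 2, consider a slot on a period of height $g$ in the tree. Compare the employee's segment when the slot is created with the segment on that period at termination. The latter has the same end nodes and no larger workload, and each further counter has changed by a factor between $(1+\eta)^{-(g+1)}$ and $(1+\eta)^{g+1}$. For $g=0$, this follows from the definition of fitting. For $g>0$, the segment is first replaced by one that fits it, and induction applies to the two halves of the replacement. The paths selected in Step 1 satisfy all counter bounds, so (5) completes both claims.

Polynomially many linear programs are solved. Each has a 0–1 matrix, so it multiplies the common denominator of the data by an integer of polynomial length. Lemma 3 introduces no new denominators. The running time is therefore polynomial. □

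For bounded $q$ and $r$ and no further counters, the error is $O(\log^3(st))$. Every contractual constraint then holds exactly, and the error does not grow with the workforce or the demand.

#### 3.1.4. Limits of the result

The restriction on personal days cannot be dropped. For $O(n)$ subsets $F_j$ of an $n$-element set, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt n)$ (Charikar, Newman, & Nikolov, 2011). Give each element $i$ an employee with two schedules. One has shift 1 on all days $j$ with $i\in F_j$, the other has shift 2 on these days, and both are off otherwise. With demand $|F_j|/2$ for both shifts, finding a roster with error $o(\sqrt e)$ on feasible instances is NP-hard, even for width two and without counters.

The error also cannot be made constant. Bin packing instances with at most five items per bin can have an arbitrarily large difference between the optimum and the value of the configuration relaxation (OpenAI, 2026; see also Doron-Arad, 2026). This transfers to rostering.

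**Proposition 1.** *No constant can replace $\Delta$ in Theorem 1, even for $q=2$, $s=1$ and $r=m=0$.*

**Proof.** Scale such a bin packing instance to integer sizes and capacity $a$. Let $n$ be the value of its relaxation, rounded up. Take $n$ employees and five windows of $a$ days. A schedule works an initial stretch of each window, possibly empty, and at most $a$ days in total.

A bin corresponds to a schedule with one stretch per item. Pad the fractional packing with empty bins to total mass $n$, and let the minimum demand be its coverage, rounded down. The rostering relaxation is then feasible.

Consider a roster with integer error $\Delta$. For each $y\ge1$, its number of stretches of length at least $y$ falls short of the number of items of size at least $y$ by at most $5(\Delta+1)$. All but the $5(\Delta+1)$ largest items can thus be placed in distinct stretches. Hence $n+5(\Delta+1)$ bins suffice, so $\Delta$ is unbounded. □

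## 4. Minimum number of employees

In this section the employees are identical, with $r=m=0$, workload maximum $a$ and schedule set $\Omega$. The demand must be met in full. This is the workforce sizing question studied for particular rules by Burns and Carter (1985) and Brunner et al. (2013).

### 4.1. Multiple shifts, varying demand (minimum), finite-state rules, workload (maximum), minimise workforce

$$\mathcal Q_2:\quad\min\sum_{P\in\Omega}x_P\tag{6}$$
$$\text{s.t.}\quad\sum_{P\in\Omega:\,P(j)=k}x_P\ge d_{jk}\qquad\forall\, j\in T,\ k\in S\tag{7}$$
$$x_P\in\mathbb Z_{\ge0}\qquad\forall\, P\in\Omega\tag{8}$$

Here $x_P$ is the number of employees working schedule $P$. The integer demands may be encoded in binary, and at least one is assumed to be positive. Let $z$ be the optimum of the relaxation, so that $1\le z\le\mathrm{OPT}$.

A *unit cover* is a set of schedules that covers each $(j,k)$ with $d_{jk}>0$ at least once. Its size does not depend on the magnitude of the demand. The greedy set cover algorithm finds one within a factor $1+\ln(st)$ of the smallest size, because each greedy step is a longest path problem in the expanded network of Lemma 1.

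**Theorem 2.** *Given an instance of $\mathcal Q_2$ and a unit cover of size $\kappa$, a feasible roster with at most*
$$z+O\big(\kappa\,q^2\log t\,\log(st)\big)$$
*employees can be found in polynomial time.*

**Proof.** As in Lemma 1, compute a basic optimal solution $x$ of the relaxation. It has at most $st$ positive variables. Assign $\lfloor x_P\rfloor$ employees to each schedule $P$.

Let $z'<st$ be the sum of the fractional parts. If $z'=0$, the roster is complete. Otherwise, scale the fractional parts up to total mass $\lceil z'\rceil$. This shows that the relaxation of $\mathcal Q_1$ is feasible for $\lceil z'\rceil$ employees and the residual minimum demand. Theorem 1 gives these employees schedules that miss each demand by at most $\Delta$. Adding $\Delta$ copies of the unit cover yields a feasible roster with $\lceil z\rceil+\kappa\Delta$ employees. □

### 4.2. Multiple shifts, varying demand (minimum), fixed succession and series constraints, workload (maximum), minimise workforce

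For rules that are the same on every day, the dependence on $\kappa$ and $t$ can be removed under mild conditions.

A *stationary rule* is a finite directed graph $\Gamma$ with labelled and weighted arcs, in which every shift labels some arc. Its rule network has a copy of the nodes of $\Gamma$ in every layer and a copy of the arcs on every day. The rule is *primitive* if $\Gamma$ is strongly connected and aperiodic. Equivalently, for some $M\ge1$, every node can be reached from every node by a walk of exactly $M$ arcs. Let $P_0$ be a path of least workload over the $t$ days.

**Theorem 3.** *Fix a primitive rule $\Gamma$ and $\gamma>0$. For feasible instances of $\mathcal Q_2$ with rule $\Gamma$ and $a\ge w(P_0)+\gamma t$, a feasible roster with at most*
$$z+O\big(\log^2(z+1)\big)$$
*employees can be found in polynomial time. If $t\ge\lceil z\rceil^2$, the bound improves to $z+O(1)$. The implied constants depend only on $\Gamma$ and $\gamma$.*

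**Proof.** Let $n=\lceil z\rceil$, and define the constants
$$\beta=(2M+1)\lceil 2W/\gamma\rceil,\qquad\lambda=\lceil4(3M+1)W/\gamma\rceil.$$
If $t<\max\{\beta,\lambda^2\}$, round up the at most $st=O(1)$ positive variables of a basic optimal solution. Assume from now on that $t\ge\max\{\beta,\lambda^2\}$.

*A unit cover of constant size.* By primitivity, $P_0$ can be changed within days $j-M,\dots,j+M$ so that it has a prescribed shift $k$ on day $j$. Near the ends of $T$, this window is truncated. Make the change simultaneously for all $j$ in one residue class modulo $\beta$. The windows are disjoint and there are at most $2t/\beta$ of them. The workload thus increases by at most $(2t/\beta)(2M+1)W\le\gamma t$, and the result is a schedule. All shifts and residue classes together give a unit cover of size at most $s\beta$.

Theorem 2 now gives $z+O(\log^2t)$ employees, which settles the case $t<n^2$. Assume that $t\ge n^2$.

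*An integral flow.* Scale an optimal fractional solution to total mass $n$. It defines a flow $f$ of value $n$ in $G$ with total workload at most $an$. By flow integrality, there is an integral flow of value $n$ and no larger workload that lies between $\lfloor f\rfloor$ and $\lceil f\rceil$ on every arc. Decompose it into $n$ paths. They miss each demand by at most $q^2$, but individual workloads may exceed $a$.

Add $\lambda$ copies of $P_0$. Put $N=n+\lambda$ and $D=(3M+1)WN$. Since $N^2\le2n^2+2\lambda^2\le4t$, it follows that $\lambda\gamma t\ge ND$. The average workload of the $N$ paths is therefore at most $a-D$.

*Balancing.* Regard the paths as sequences of arcs, one per day, and temporarily allow *breaks* at which consecutive arcs do not meet. Initially all sequences are *open*. The average workload of the open sequences will stay at most $a-D$.

While some open sequence $P$ has workload above $a-MWN$, choose an open sequence $Q$ with workload at most $a-D$. Let $\varphi(j)$ be the workload of the first $j$ arcs of $P$ followed by the last $t-j$ arcs of $Q$. Then
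$$\varphi(0)\le a-D,\qquad\varphi(t)>a-MWN,\qquad|\varphi(j+1)-\varphi(j)|\le W.$$
The interval $(a-D,\,a-MWN]$ has length $(2M+1)WN$, so it contains $\varphi(j)$ for at least $(2M+1)N$ positions $j$.

Each iteration uses one position and closes one sequence, so fewer than $N$ positions have been used before. Some suitable $j$ therefore has distance greater than $M$ from all of them. Exchange the parts of $P$ and $Q$ after day $j$, and close the sequence with workload $\varphi(j)$. Since $\varphi(j)>a-D$, the bound on the open average is preserved.

At termination, every sequence has workload at most $a-MWN$, and the coverage is unchanged. Breaks occur only at the chosen positions, with at most two at each position.

*Repair.* For each break after day $j$, replace the next $M$ arcs by a walk that reconnects the sequence, truncated at day $t$ if necessary. A sequence has fewer than $N$ breaks, so it becomes a path with workload at most $a$. Repairs at different positions involve disjoint days, so each coverage drops by at most two.

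Adding $q^2+2$ unit covers gives a feasible roster with at most $n+\lambda+(q^2+2)s\beta$ employees. □

Theorem 3 applies to the problem of Brunner et al. (2013), in the form $\mathcal P_6$ given by Smet et al. (2016). There is a single shift, and at most $a$ days may be worked. Series of working days have lengths in $[l_1,u_1]$, and series of days-off have lengths in $[l_0,u_0]$. The minimum lengths do not apply to the first and last series.

Let the nodes of $\Gamma$ record the kind and the current length of a series. This graph is strongly connected and has cycles of all lengths from $l_0+l_1$ to $u_0+u_1$. Alternating $u_0$ days-off with $l_1$ working days shows that $w(P_0)\le t\,l_1/(l_1+u_0)$.

**Corollary 1.** *Fix $\gamma>0$ and series bounds with $u_0+u_1>l_0+l_1$. Feasible instances of $\mathcal P_6$ with $a\ge\big(l_1/(l_1+u_0)+\gamma\big)t$ can be staffed in polynomial time with $\mathrm{OPT}+O(\log^2(\mathrm{OPT}+1))$ employees.*

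Some error is unavoidable in Theorem 3, unless P = NP.

**Proposition 2.** *Problem $\mathcal Q_2$ is strongly NP-hard for one fixed primitive rule, even when $a\ge w(P_0)+t/5$.*

**Proof.** Take an early and a late shift, forbid an early shift directly after a late one, and let the workload count early shifts. This rule is primitive, and $w(P_0)=0$.

In numerical three-dimensional matching, three lists of $n$ positive integers below $a$, with total $na$, must be split into triples of sum $a$ with one number from each list. This problem is strongly NP-complete (Garey & Johnson, 1979). Create a window of $a$ days for each list, and separate the windows by single days without demand. Then $t=3a+2\le5a$. On the $j$th day of a window, require one early shift for each number in the list that is at least $j$, and one late shift for each other number.

With $n$ employees, everyone works throughout each window, first early and then late. The numbers of early shifts in a window form a permutation of its list. Hence $n$ employees suffice if and only if the triples exist. □

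## 5. Exact counter constraints

The algorithm of Section 3 uses the fact that a segment may always be replaced by one with a lower workload. This section shows that the asymmetry is essential.

### 5.1. Multiple shifts, varying demand (minimum), finite-state rules, number of days worked (exact), minimise workforce

Let $\mathcal Q_3$ be problem (6)–(8), where $\Omega$ now consists of the paths with exactly $a$ working days.

Randomised rounding still applies. Draw $n=\lceil z\rceil$ schedules independently from the distribution $x/z$. By Hoeffding's inequality, with probability at least $1/2$ no demand is missed by more than $\sqrt{n\ln(2st)/2}$. Thus $z+O(\kappa\sqrt{z\log(st)})$ employees suffice. The exponent $1/2$ turns out to be optimal.

The reduction spreads many small violations into one large violation, as Charikar et al. (2011) do with Hadamard matrices. Here the employees are identical and have only three states, so the amplification has to be enforced by a single counter. Halfspaces make this possible. They have large discrepancy (Alexander, 1990), and the vectors on one side of a hyperplane through the origin are determined by their sum.

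**Theorem 4.** *Let $0<\delta<1/2$. It is NP-hard to distinguish instances of $\mathcal Q_3$ that can be staffed with $n$ employees from instances that need more than $n+n^{1/2-\delta}$. This holds for two shifts, day-dependent rule networks of width three, $t\le n^{O(1/\delta)}$, and a given unit cover of size two.*

**Proof.** The reduction is from three-dimensional matching (Garey & Johnson, 1979), with three ground sets of size $\ell$. Put $D=\lceil5/\delta\rceil$. It may be assumed that $\ell$ is large in terms of $D$.

Take $\ell^{D-1}$ disjoint copies of the instance. Their ground sets combine into sets $X_1,X_2,X_3$ of size $n=\ell^D$. Choose a prime $p$ with $\ell\le p\le2\ell$, and identify each $X_c$ with a subset of $Y=\{0,\dots,p-1\}^D$.

*Tests.* A *test* is a tuple $(c,u,\theta)$ with $c\in\{1,2,3\}$, $u\in Y$ and $\theta\in\{0,\dots,Dp^2\}$. Let $J$ be the number of tests. For each triple $x=(x_1,x_2,x_3)$ of the matching instance, put
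$$U_x=\{(c,u,\theta):\ u\cdot x_c\ge\theta\}.$$
The *options* are the sets $U_x$, the empty set, and the set of all tests.

Associate with the test $(c,u,\theta)$ a vector of three blocks, each with $D+2$ coordinates. Block $c$ equals $(u,\theta,1)$, and the other blocks are zero. The *length* of the test is the positive integer that has these coordinates as its digits in base $R=1+JDp^2$. Write $\operatorname{len}(U)$ for the total length of a set $U$ of tests, and $\Lambda$ for the total length of all tests. No carries occur in these sums, so $\Lambda<R^{3(D+2)}=n^{O(D)}$.

*Claim: if $U$ is an option and $U'$ is a set of tests with $\operatorname{len}(U')=\operatorname{len}(U)$, then $U'=U$.*

For the empty and the full set, this holds because lengths are positive. Let $U=U_x$. Since there are no carries, the vectors of $U'$ and of $U_x$ have the same sum. There is a linear functional whose value on the vector of $(c,u,\theta)$ is
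$$2\,u\cdot x_c-2\theta+1.$$
This value is positive for tests in $U_x$ and negative for all other tests. Hence $U_x$ is the only set of tests that maximises the sum of the functional. The set $U'$ attains the same sum, which proves the claim.

*The rostering instance.* The scheduling period has two parts.

1. The first part has a block of $\Lambda+1-\operatorname{len}(U)$ days for each option $U$. A path works shift 1 throughout exactly one block, thereby *choosing* its option, and is off on the other days. Three states suffice: before, inside and after the chosen block.
2. The second part has a block for each test, one day longer than the length of the test. A path either works shift 1 throughout the block, thereby *marking* the test, or works shift 2 on its first day and is then off. Two states suffice.

Set $a=\Lambda+1+J$. A path that chooses $U$ and marks $U'$ works $a-\operatorname{len}(U)+\operatorname{len}(U')$ days. By the claim, it is a schedule if and only if $U'=U$.

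There is demand only on the first day of each test block. For $(c,u,\theta)$, shift 1 requires one employee for each $y\in X_c$ with $u\cdot y\ge\theta$, and shift 2 requires one for each other element of $X_c$. The schedules of the empty and the full option form a unit cover. The instance has $t=n^{O(D)}$ days and is constructed in polynomial time.

*A perfect matching exists.* Take it in every copy. The schedules of these $n$ triples meet the demand.

*No perfect matching exists.* Suppose that $n+K$ employees meet the demand. The two demands of a test add up to $n$. Hence $K\ge0$, and the surplus on shift 1 lies in $[0,K]$ for every test.

For $y\in Y$, let $f_c(y)$ be the number of employees who choose a triple with $x_c=y$, reduced by one if $y\in X_c$. The surplus on shift 1 for the test $(c,u,\theta)$ equals
$$n_{\mathrm{full}}+\sum_{y:\,u\cdot y\ge\theta}f_c(y),$$
where $n_{\mathrm{full}}$ employees choose the full option. Subtracting the expressions for $\theta$ and $\theta+1$ gives
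$$\Big|\sum_{y:\,u\cdot y=\theta}f_c(y)\Big|\le K\qquad(0\le\theta<Dp^2).$$
This range contains all values of $u\cdot y$. With $\omega$ a primitive $p$th root of unity, Parseval's identity on $\mathbb Z_p^D$ therefore yields
$$\sum_{y\in Y}f_c(y)^2=p^{-D}\sum_{u\in Y}\Big|\sum_{y\in Y}f_c(y)\,\omega^{u\cdot y}\Big|^2\le(Dp^2K)^2.$$

Each copy contains an element $y$, in some $X_c$, with $f_c(y)\ne0$. Otherwise the triples chosen in that copy would form a perfect matching. Hence
$$\ell^{D-1}\le3D^2p^4K^2\le48D^2\ell^4K^2.$$
It follows that $K\ge n^{1/2-5/(2D)}/(7D)$. This exceeds $n^{1/2-\delta}$ for large $\ell$. □

The exact requirement is equivalent to a maximum on the days worked together with a maximum on the days-off. It can also be stated at shift level. On all days other than the first days of test blocks, rename shift 1 as shift 3 and the day-off as shift 4. Then allow at most $\Lambda+1$ assignments of shift 3 and at most $t-J-\Lambda-1$ of shift 4.

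**Corollary 2.** *Theorem 4 also holds, with four shifts, when the exact counter is replaced by maxima on the numbers of shifts worked of two types.*

On the same networks, with a single maximum and a unit cover of size two, Theorem 2 has error $O(\log^2n)$. One more bound thus raises the attainable error from polylogarithmic to almost $\sqrt n$.

Theorem 4 also shows that, unless P = NP, a polynomial time algorithm cannot keep the polylogarithmic error of Theorem 1 without the tolerance $\varepsilon$. Such a shortfall could be filled with polylogarithmically many unit covers, which would decide the matching instance.

## 6. Conclusions and future research

Succession and series constraints make exact rostering hard once the workload is limited. When these rules have bounded memory and are shared outside a bounded number of personal days, that hardness is confined to a polylogarithmic coverage error. The column generation bound is then accurate to the same order, however large the workforce is. Unrestricted individual rules, or a second rigid counter bound under day-dependent rules, bring back an error of about the square root of the workforce. For modelling purposes, this favours one strict workload maximum and a small relative tolerance on all other counters.

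The guarantees are asymptotic. Their constants, and the factor $q^2B^m$ in particular, are too large to give useful numerical bounds for a single hospital ward. Reducing them is one direction for future research.

Two further questions concern fixed primitive rules, to which neither Proposition 1 nor Theorem 4 applies. The first is whether the error in Theorem 3 is constant for all lengths of the scheduling period. The second is whether several exact counters can force a polynomial error under such rules.

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica, 10*(2), 115–136.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics, 3*(1), 1–8.

Brunner, J. O., Bard, J. F., & Köhler, J. M. (2013). Bounded flexibility in days-on and days-off scheduling. *Naval Research Logistics, 60*(8), 678–701.

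Burns, R. N., & Carter, M. W. (1985). Work force size and single shift schedules with variable demands. *Management Science, 31*(5), 599–607.

Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms* (pp. 1607–1614).

Côté, M.-C., Gendron, B., Quimper, C.-G., & Rousseau, L.-M. (2011). Formal languages for integer programming modeling of shift scheduling problems. *Constraints, 16*(1), 54–76.

den Hartog, S. J. M., Hoogeveen, H., & van der Zanden, T. C. (2023). On the complexity of nurse rostering problems. *Operations Research Letters, 51*(5), 483–487.

Doron-Arad, I. (2026). Additive Ω(log* OPT) gap for bin packing with three items per bin. arXiv:2611.09447.

Doron-Arad, I., Kulik, A., & Shachnai, H. (2022). Bin packing with partition matroid can be approximated within o(OPT) bins. arXiv:2212.01025.

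Eisenbrand, F., Pálvölgyi, D., & Rothvoß, T. (2013). Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms, 9*(3), Article 24.

Fernandez de la Vega, W., & Lueker, G. S. (1981). Bin packing can be solved within 1+ε in linear time. *Combinatorica, 1*(4), 349–355.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability: A guide to the theory of NP-completeness*. Freeman.

Karmarkar, N., & Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proceedings of the 23rd Symposium on Foundations of Computer Science* (pp. 312–320).

Nießen, F., & Paschmanns, P. (2024). The days on days off scheduling problem. arXiv:2410.23056.

OpenAI (2026). Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

Pesant, G. (2004). A regular language membership constraint for finite sequences of variables. In *Lecture Notes in Computer Science: vol. 3258. Principles and practice of constraint programming* (pp. 482–495). Springer.

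Raghavan, P., & Thompson, C. D. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica, 7*(4), 365–374.

Smet, P., Brucker, P., De Causmaecker, P., & Vanden Berghe, G. (2016). Polynomially solvable personnel rostering problems. *European Journal of Operational Research, 249*(1), 67–75.
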